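\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,setspace}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{The Cost of Learning the Social Optimum from Link Counts: Pricing Regularized Learners with Unknown Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{quote}{\small
This study determines how much welfare is lost over a known horizon $T$ by a planner who sets anonymous link tolls, observes only link counts, and does not know drivers' preferences. Time is continuous. We take the worst case over learning processes in which both realized payoffs and current choices stay within a constant of the best routes in hindsight, a class that includes interior replicator dynamics. First, suppose that travel time functions are known, Lipschitz and strictly increasing, while demands and the distributions of bounded values of time are unknown. Then bounded nonnegative tolls lose only $O(\sqrt T)$ relative to the global social optimum, and this order cannot be improved in general. The result covers every network with one origin--destination pair. It covers several pairs if demands are bounded below and no pair is captive to a link with variable flow. Second, suppose that link payoffs are arbitrary bounded Lipschitz functions and that drivers share a route set with an outside option. Then, with unrestricted tolls, the minimax loss is $T(\log T)^{-1-1/d+o(1)}$, where $d$ is the dimension of the set of feasible flows.
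}\end{quote}
\onehalfspacing

\section{Introduction}
We ask whether a planner can lead a heterogeneous population of drivers to a social optimum when she knows neither who takes which route nor what the drivers' preferences are, and how much welfare is lost on the way. She counts the vehicles on each link and charges all of them the same toll.

Sandholm (2002, 2005) solves such a problem when everyone bears the same, known congestion cost. The externality can then be computed from the counts, and charging it makes the optimum globally stable under a concavity condition. Fujishima (2025) stresses that both steps fail when drivers differ in their value of time (VOT): the externality depends on the hidden composition of traffic, and welfare is not concave. He constructs a toll from aggregate data and studies its stability under replicator dynamics for two groups on two links. His planner, however, knows the VOT distribution, and hence the optimum. The implementation problem is explicitly set aside.

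The obstacle is the one identified by Spence (1975). Choices reveal the valuation of the marginal driver, whereas welfare depends on all drivers. On two identical roads, for instance, the faster road never carries more than half of the traffic, so the lower half of the VOT distribution is never marginal in equilibrium. In fact, no scheme works for all dynamics that satisfy Sandholm-type conditions (Observation \ref{obs:adm}).

The replicator dynamics used by Fujishima have a further property: drivers respond to \emph{cumulative} payoffs. Their view of which road is faster therefore persists while a change in tolls moves all of them across, in order of VOT. We work with a class of learning processes, called \emph{regular}, that captures this property. The planner need not know which member of the class she faces. We obtain two results.

First, unknown VOTs are cheap to learn (Theorem \ref{thm:vot}). The planner switches finitely many times between constant tolls, records the area under the resulting traffic response, and then charges each link for exceeding a target flow. Tolls are bounded and nonnegative, and the total loss over a horizon $T$ is $O(\sqrt T)$ relative to the \emph{global} optimum. The exponent does not depend on the network, and it is optimal already on two links. The planner needs the route sets, the travel time functions, an upper bound on VOTs and a lower bound on demands. With several origin--destination pairs, no pair may be captive to a link whose flow can vary.

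Second, we let payoffs be unknown bounded Lipschitz functions of the flows, with a common route set and an outside option (Theorem \ref{thm:gen}). With unrestricted tolls, the best achievable loss per unit of time is $(\log T)^{-1-1/d}$, up to a power of $\log\log T$, where $d$ is the dimension of the flow set. Thus the optimum can be learned, but accuracy $\epsilon$ requires a horizon of $\exp(\epsilon^{-d/(d+1)+o(1)})$. Here the drivers' memory works against the planner. Fine features of preferences at a given flow become visible only when that flow makes up a large share of the entire past, and this can happen for only $O(\log T)$ separated flows.

Our criterion is cumulative welfare, and we do not claim asymptotic stability of the exact optimum. The lower bounds are worst cases over regular learning. They use small perturbations of replicator dynamics, and do not apply to a planner who knows that the dynamics are exactly replicator.

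Besides Fujishima (2025), the closest work on tolls is as follows. Yang and Huang (2004) and Engelson and Lindberg (2006) support the VOT-weighted optimum by anonymous tolls when preferences are known, and Su et al.\ (2026) characterize optima under more general valuations by duality. Tan et al.\ (2015) and Morimoto et al.\ (2016) control the adjustment of heterogeneous populations, and Lahkar and Mukherjee (2021) implement efficiency in aggregative games under concavity. Ye et al.\ (2015), Roth et al.\ (2016) and Maheshwari et al.\ (2024) learn tolls with little information, but their planner can evaluate the social cost or its gradient. Ours never observes the objective. Unknown VOTs are handled by Jalota et al.\ (2022) when travel times do not depend on flows, and by Guo et al.\ (2023) for a bottleneck. In those two settings tolls ration a given capacity, whereas here the efficient level of congestion is itself unknown.

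Another related study is Braverman et al.\ (2018), who show that a seller can extract the entire surplus of a buyer who responds to cumulative payoffs. We use the same accounting as a measuring device. Zhang et al.\ (2025) learn a game, up to strategic equivalence, from arbitrary no-regret agents. They also point to long memory as an obstacle, and overcome it with individual observations, payments and signals, none of which our planner has.

Section 2 presents the model. Section 3 states the two theorems and describes the schemes. Section 4 concludes, and the longer proofs are collected in the Appendix.

\section{Congestion Game with Unknown Preferences}
There are $L$ links and a unit mass of drivers, whose types $r$ form a probability space $(\mathcal R,m)$. We identify a route with its incidence vector. Type $r$ has a nonempty route set $\cP_r\subseteq\{0,1\}^L$ and link payoffs $u_r:[0,1]^L\to\R^L$. These are measurable in $r$, and $u_r$ is bounded and Lipschitz uniformly in $r$. At link flows $y$ and tolls $\tau$, route $a$ pays $a\cdot(u_r(y)-\tau)$.

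A \emph{population state} $z$ assigns to each type a distribution $z_r$ on $\cP_r$. For a profile $s=(s_r)$ of vectors in $\R^L$ and $p\in\R^L$, let
\begin{gather*}
y(z)=\int\sum_a z_{ra}\,a\,dm,\qquad \langle z,s\rangle=\int\sum_a z_{ra}\,a\cdot s_r\,dm,\\
F(s,p)=\max_z\,\langle z,s-p\rangle=\int\max_{a\in\cP_r}a\cdot(s_r-p)\,dm .
\end{gather*}
The function $F$ is positively homogeneous and Lipschitz in $(s,p)$. Let $Y$ be the set of feasible flows $y(z)$. The norm $\|\cdot\|$ is Euclidean.

\subsection{Social welfare and price schemes}
Social welfare is $SW(z)=\langle z,u(y(z))\rangle$, and $SW^*=\sup_zSW(z)$.

A \emph{price scheme} divides $[0,T]$ into finitely many intervals. At the start of each, it chooses the length of the interval and a Lipschitz toll function $\tau(t,y)$, as an arbitrary deterministic function of past link flows.\footnote{This form guarantees that replicator dynamics have a solution. Our negative results use only this fact and the fact that tolls are determined by the flows observed so far.} A \emph{play} is a measurable path $z(t)$, together with its flows $y(t)$ and the resulting tolls $\tau(t)$. Its \emph{loss} is $\int_0^T[SW^*-SW(z(t))]\,dt$.

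\subsection{Regular learning}
Let $U_r(t)=\int_0^tu_r(y)$, $P(t)=\int_0^t\tau$ and $F_t=F(U(t),P(t))$. Thus $F_t$ is the average cumulative payoff of the routes that are best in hindsight. A play is \emph{$B$-regular} if, for all $t$,
\begin{align}
\Big|F_t-\int_0^t[SW(z)-\tau\cdot y]\Big|&\le B,\label{R1}\\
F_t-\langle z(t),U(t)-P(t)\rangle&\le B.\label{R2}
\end{align}
The following fact is standard (Rustichini, 1999; Gofer and Mansour, 2016; Kwon and Mertikopoulos, 2017).

\begin{obs}\label{obs:reg}
Suppose that $z_r(t)$ maximizes $\sum_az_{ra}\,a\cdot(U_r(t)-P(t))-h_r(z_r)$, where $h_r$ is continuous and strictly convex with minimum zero. Then the play is $B$-regular with $B=\int\max h_r\,dm$.
\end{obs}
\begin{proof}
The maximized value lies within $\max h_r$ below the best cumulative payoff, which gives \eqref{R2}. It starts at zero and, by the envelope theorem, its time derivative is the realized payoff of type $r$. This gives \eqref{R1}.
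\end{proof}

Replicator dynamics with speed $\eta_r$ arise when $h_r$ is $1/\eta_r$ times the relative entropy with respect to an interior initial state. In that case $\max h_r=\eta_r^{-1}\log(1/\min_az_{ra}(0))$.

Given a class of economies and $B>0$, the \emph{minimax loss} is the infimum over schemes of the supremum of the loss over all economies in the class and all $B$-regular plays. Constants, including those in $O(\cdot)$, may depend on the class and on $B$, but not on $T$, the economy or the play.

One might prefer conditions of the kind used by Sandholm. Call a dynamic \emph{admissible} if it is Lipschitz on bounded sets of states and payoffs, leaves the state space invariant, rests only at Nash equilibria, and otherwise has a positive inner product with payoffs, summed over groups. These conditions are too weak.

\begin{obs}\label{obs:adm}
Consider two parallel links with travel times $y_1$ and $y_2$. A mass $3/4$ of drivers has VOT $1$, and the rest have VOT $\theta\in\{1/2,1\}$. Every scheme loses at least $T/2048$ for one of these values of $\theta$ and some admissible dynamic.
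\end{obs}
\begin{proof}See Appendix.\end{proof}

\subsection{Enforcing a target flow}
Fix any state $z^\circ$. Because $F_t\ge\langle z^\circ,U(t)-P(t)\rangle$, applying \eqref{R1} at $t_0$ and at $t\ge t_0$ yields
\begin{equation}\label{basic}
\int_{t_0}^tSW(z)\ge\int_{t_0}^t\big[\langle z^\circ,u(y)\rangle+\tau\cdot(y-y(z^\circ))\big]-O(1+t_0+\|P(t_0)\|).
\end{equation}
This lets us use tolls as an exact penalty. Let $\Pi$ be either $[0,K]^L$ or $[-K,K]^L$, and let $\chi(x)=\max_{p\in\Pi}p\cdot x$. Suppose that
\begin{equation}\label{pen}
\langle z,u(y)\rangle\ge\langle z,u(b)\rangle-\chi(y-b)\quad\text{for all }z,y,b.
\end{equation}
For a target $b\in[0,1]^L$, define
\[
V(b)=\min_{p\in\Pi}\{F(u(b),p)+p\cdot b\},\qquad \tau^b(y)=\operatorname{proj}_\Pi\big(T(y-b)\big).
\]

\begin{lem}\label{lem:target}
Under \eqref{pen}, we have $V\le SW^*$ and $\sup_{b\in Y}V(b)=SW^*$. If $\tau^b$ is charged from time $t_0$ on, every $B$-regular play satisfies
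\[
\int_{t_0}^tSW(z)\ge(t-t_0)\big(V(b)-LK^2/T\big)-O(1+t_0+\|P(t_0)\|).
\]
\end{lem}
\begin{proof}
By the minimax theorem, $V(b)=\sup_z\{\langle z,u(b)\rangle-\chi(y(z)-b)\}$. Hence $V(y(z))\ge SW(z)$, and \eqref{pen} gives $V\le SW^*$. Coordinate by coordinate, one checks that $\tau^b(y)\cdot(y-b)\ge\chi(y-b)-LK^2/T$. By \eqref{pen} and $\tau^b(y)\in\Pi$, the integrand on the right of \eqref{basic} is therefore at least
\[
\langle z^\circ,u(b)\rangle-\chi(y(z^\circ)-b)-LK^2/T.
\]
Take the supremum over $z^\circ$.
\end{proof}

No concavity is involved. What remains is to estimate $F(u(b),p)$, including at pairs $(b,p)$ that are not equilibria.

\section{Pricing from Link Counts}
\subsection{Unknown values of time}
There are finitely many classes $i$, such as origin--destination pairs, with route sets $\cP_i$. A driver with VOT $\theta$ has link payoffs $-\theta c_j(y_j)$, where $c_j$ is nonnegative, strictly increasing and Lipschitz. We choose the unit of money so that $\theta\in[0,1]$. The drivers of class $i$ are described by a measure $m_i$ on $[0,1]$ of total mass at least $\underline m>0$. The planner knows $(\cP_i)$, $c$ and $\underline m$, but not the measures $m_i$. We assume:

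\medskip\noindent\textbf{(A)} For each link, either every class has a route that avoids it, or each class uses it on all of its routes or on none.

\medskip
Condition (A) always holds with a single class, and hence in the model of Fujishima (2025). It excludes, for example, a class with a single route that shares a link with drivers who have a choice. The VOT of such a class matters for the optimum but never affects a count.

\begin{thm}\label{thm:vot}
(i) Under (A), there is a constant $\bar\tau$ and, for each $T\ge1$, a price scheme with tolls in $[0,\bar\tau]$ under which every $B$-regular play of every such economy has loss $O(\sqrt T)$. Neither $\bar\tau$ nor the scheme depends on $B$.

(ii) On two parallel links with $c_1(y_1)=y_1+1/16$ and $c_2(y_2)=2y_2$, the minimax loss is $\Omega(\sqrt T)$ for every $B>0$, even with unrestricted tolls and only two VOT groups.
\end{thm}
\begin{proof}See Appendix.\end{proof}

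To see how the scheme works, consider two roads. The planner first prices everyone onto one road for a time of order $\sqrt T$, so that the other accumulates a time advantage $X$. She then reverses the tolls. If $Q$ is the cumulative toll disadvantage of the second road, a driver switches roughly when $Q/X$ falls below her VOT. Plotting the count against $Q/X$ thus traces out the whole VOT distribution. Individual points of this curve can be inaccurate, but \eqref{R1} and \eqref{R2} make the \emph{area} under it accurate to $O(1/\sqrt T)$, and welfare depends only on such areas.

On a general network, link counts mix the classes, and the measures $m_i$ need not be identified. The proof shows that finitely many such switches nevertheless identify everything that enters $V$.

\begin{rem}\normalfont
Suppose that the final toll is kept forever and the play remains $B$-regular. The proof then bounds the loss up to any time $t$ by $O(\sqrt T+t/\sqrt T)$. Hence, given $B$ and $\epsilon>0$, one scheme brings long-run average welfare within $\epsilon$ of the optimum in all these economies.
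\end{rem}

\subsection{Unknown payoff functions}
We now let all types share a known route set $\cP$ that contains $0$, the option of staying home. Let $d\ge1$ be the dimension of $Y=\operatorname{conv}\cP$. About preferences, the planner knows only that
\begin{equation}\label{class}
|u_{rj}(y)|\le1,\qquad|u_{rj}(y)-u_{rj}(y')|\le\|y-y'\|.
\end{equation}
With $d$ parallel links, this covers, after scaling, all games with $d$ actions and an outside option in which payoffs are uniformly bounded and Lipschitz in the aggregate state. Tolls may now have any size and sign.

\begin{thm}\label{thm:gen}
For every such $\cP$ and every $B>0$, there are constants $C,C'>0$ such that, for all large $T$, the minimax loss over the economies satisfying \eqref{class} lies between
\[
C\,T\Big(\frac1{\log T}\Big)^{1+1/d}\quad\text{and}\quad C'\,T\Big(\frac{\log\log T}{\log T}\Big)^{1+1/d}.
\]
The lower bound holds even if all payoffs are nonincreasing in all flows.
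\end{thm}
\begin{proof}See Appendix.\end{proof}

The two parts of the exponent have different origins. The planner can make only about $\log T$ flows dominate the drivers' memory, and these are spaced about $(\log T)^{-1/d}$ apart. From each of them, she makes short visits to nearby flows and extrapolates what a long visit would have shown. Her readings are accurate enough for extrapolation of degree about $\log T$, which improves the accuracy by that factor. The lower bound shows that neither step can be improved substantially.

\section{Conclusion}
Under regular learning, link counts can replace knowledge of preferences. In the settings studied here, the cost is of order $\sqrt T$ when drivers disagree only about the value of a known travel time, and is almost linear in $T$ when congestion can affect them in arbitrary Lipschitz ways. We have assumed continuous time and exact counts, and have ignored the cost of computing the target. Relaxing these assumptions and removing the $\log\log T$ gap in Theorem \ref{thm:gen} are left for future research.

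\section*{Appendix}
\begin{proof}[Proof of Observation \ref{obs:adm}]
Let $x=y_1$, let $w$ be the mass of the smaller group on link 1, and let $\delta$ be the payoff advantage of link 1 for the larger group. For the smaller group, this advantage is $\delta+(1-\theta)(2x-1)$. If $\theta=1$, let both groups follow the Smith dynamic, which is admissible and gives
\[
\dot x=(1-x)\delta^+-x(-\delta)^+.
\]
If $\theta=1/2$, keep this equation and set
\[
\dot w=2(1+|\delta|)\big[(2x-1)^+(\tfrac14-w)-(1-2x)^+w\big].
\]
The constraints $0\le w\le1/4$ are preserved. If $w=x$, then $x\le1/4$ and $\dot w\le-|\delta|x\le\dot x$. The face $x-w=3/4$ is symmetric, so the state space is invariant. The inner product with payoffs is $\dot x\delta+(1-\theta)(2x-1)\dot w$, which is positive unless $\dot x=\dot w=0$. At a rest point with $\delta\neq0$, everyone uses the link that both groups prefer. At one with $\delta=0$, the smaller group uses only slowest links, as it then wishes to. Hence this dynamic is admissible.

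From a common initial state, any scheme produces the same path $x(t)$ in both economies. With $v=|x-1/2|$, the instantaneous losses are $2v^2$ and at least $2(v-1/32)^2$. Their sum is at least $1/1024$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vot}(i)]
We may assume that $T$ is large. A link of the second kind in (A) adds a constant to welfare and cancels from \eqref{R1} and \eqref{R2}. We leave such links untolled and delete them, so that every class can avoid every link. If no link remains, there is nothing to prove. Put
\[
h=\sqrt T,\qquad\Gamma=\sum_jc_j(1),\qquad g=\min_j\min_{0\le x\le1-\underline m}[c_j(x+\underline m)-c_j(x)]>0.
\]

\emph{Step 1: What has to be measured.} Let $g_i(x)=\min_{a\in\cP_i}a\cdot x$. The hyperplanes $(a-a')\cdot x=0$, where $a\ne a'$ belong to the same route set, divide the open positive orthant into finitely many chambers. For each ordered pair of adjacent chambers, choose a point $\xi$ of the open orthant that lies on their common facet and on no other hyperplane. Let $e\in\{-1,0,1\}^L$ be the normal that points into the first chamber. We call $(\xi,e)$ a \emph{wall}, and use the same $\xi$ for the reversed wall $(\xi,-e)$.

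Two minimizers of $a\cdot\xi$ in $\cP_i$ must differ by $\pm e$. The set of minimizers is therefore $\{a_i\}$ or $\{a_i,a_i+e\}$. Set $J_i=0$ in the first case and $J_i=1$ in the second, and let $m^J=\sum_iJ_im_i$. We discard walls with $J=0$.

Suppose that $\beta$ is orthogonal to the vectors $J$ of all walls. The gradient of $g_i$ changes by $J_ie$ across a wall, so $\sum_i\beta_ig_i$ is linear on the orthant. It vanishes at each unit vector, because every link is avoidable, and so it is zero. It follows that $(g_i(x))_i$ lies in the span of the vectors $J$ for every $x\ge0$. Hence $g_i=\sum_JJ_i\psi_J$ on $\R^L_+$, where each $\psi_J$ is a fixed linear combination of the functions $g_i$. For $p\ge0$, we obtain
\begin{equation}\label{repr}
F(u(b),p)=-\sum_J\int\psi_J(\theta c(b)+p)\,dm^J(\theta).
\end{equation}

\emph{Step 2: The experiments.} Tolls are zero until time $h$. The walls are then treated in turn. Scale $\xi$ so that all its coordinates are at least 1 and $(a-a_i)\cdot\xi\ge1$ for every nonminimizer $a\in\cP_i$. Let $\kappa=2\Gamma+1$, $\lambda=(3L+1)\kappa+1$ and $\delta=g/(12\Gamma)\le1$. If the experiment starts at $t_0$, the planner charges
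\[
\lambda\xi+\kappa e\ \text{ on }[t_0,t_1),\qquad(\lambda\xi-4\kappa e)/\delta\ \text{ on }[t_1,t_2),
\]
where $t_1=R^2t_0$, $t_2=(1+\delta)t_1$, and $R$ is a large constant. These tolls are nonnegative and bounded independently of $R$ and $T$. All experiments end by time $O(h)$.

Take $R$ so large that $\|P(t)/t-\lambda\xi-\kappa e\|_1\le1$ on $[Rt_0,t_1]$. On this interval, the cumulative payoff of $a_i$ exceeds that of $a_i+e$ by at least $(\kappa-1-\Gamma)t=\Gamma t$, and that of any nonminimizer by at least $t$. By \eqref{R2},
\begin{equation}\label{vertex}
y(t)=y^0+O(1/h)\ \text{ on }[Rt_0,t_1],\qquad\text{where }y^0=\sum_im_i([0,1])\,a_i.
\end{equation}

The planner observes $X(t)=-\int_0^te\cdot c(y)$ and $Q(t)=e\cdot P(t)$. Call the wall \emph{informative} if $|X|\ge gt_1/4$ on $[t_1,t_2]$. We claim that at least one of $(\xi,e)$ and $(\xi,-e)$ is informative. Reversing the wall replaces $y^0$ by $y^0+m^J([0,1])e$, which raises $e\cdot c(y^0)$ by at least $g$. For one orientation, therefore, $|e\cdot c(y^0)|\ge g/2$. For large $R$ and $T$, \eqref{vertex} then gives $|X(t_1)|\ge gt_1/3$. On $[t_1,t_2]$, $X$ changes by at most $\Gamma\delta t_1=gt_1/12$, which proves the claim.

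\emph{Step 3: The area under the response.} Fix an informative wall. On $[t_1,t_2]$, let $\varsigma$ be the constant sign of $X$, and put
\[
q=Q/|X|,\qquad\hat\mu(t)=e\cdot(y(t)-y(t_1))/\|e\|^2.
\]
Since $|X(t)|\le\Gamma t$, $Q(t_1)\ge(\kappa-1)t_1$ and $Q(t_2)\le(1-3\kappa)t_1$, we have $q(t_1)\ge2$ and $q(t_2)\le-2$. We show that
\begin{equation}\label{area}
\int(\varsigma\theta-q(t))^+dm^J(\theta)=-\int_{t_1}^t\hat\mu\,\dot q+O(1/h)\qquad(t_1\le t\le t_2).
\end{equation}

On this interval, each nonminimizer trails $a_i$ by at least $(\lambda-3\kappa L-1-2\Gamma)t_1=t_1$. By \eqref{R2}, such routes carry a mass $O(1/h)$. Let $\mu(t)$ be the mass of drivers on the routes $a_i+e$, and $\omega(t)$ their total VOT. By \eqref{vertex}, $\hat\mu=\mu+O(1/h)$.

Subtracting the cumulative payoffs of the routes $a_i$ from $F_t$ leaves
\[
H(t)=\int(\theta X-Q)^+dm^J,
\]
and $H(t_1)=0$. Cumulative payoffs are $O(h)$ and current payoffs are $O(1)$. Hence the drivers on nonminimizers contribute only $O(1)$ to \eqref{R2} and to the increment of \eqref{R1} from $t_1$. These two conditions give, respectively,
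\[
H=\omega X-\mu Q+O(1),\qquad H=G+O(1),\quad\text{where }G(t)=\int_{t_1}^t(\omega\dot X-\mu\dot Q).
\]
The unobserved quantity $\omega$ now cancels: almost everywhere,
\[
\frac d{dt}\frac G{|X|}=\frac{\omega\dot X-\mu\dot Q}{|X|}-\frac{(\omega X-\mu Q+O(1))\,\varsigma\dot X}{X^2}=-\mu\dot q+O(h^{-2}).
\]
Integrating, and using $\dot q=O(1/h)$ to replace $\mu$ by $\hat\mu$, we obtain \eqref{area}.

\emph{Step 4: The target.} Among the economies of the class, the planner chooses $(\hat m_i)$ to minimize, within $1/h$, the largest discrepancy between the two integrals in \eqref{area} over all informative walls and times. The true economy has discrepancy $O(1/h)$. Thus, for each $J$, there is a sign $\varsigma$ such that
\begin{equation}\label{hinge}
\sup_{|q|\le2}\Big|\int(\varsigma\theta-q)^+\,d(m^J-\hat m^J)\Big|=O(1/h).
\end{equation}
Write $x=\varsigma\theta$, and let $x_0\in\{-1,0\}$ be the left end of its range. On this range $1=(x+2)^+-(x+1)^+$, and every concave Lipschitz function $\phi$ satisfies
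\[
\phi(x)=\phi(x_0)+\phi'(x_0+)(x-x_0)^++\int_{(x_0,x_0+1)}(x-q)^+d\phi'(q).
\]
Hence \eqref{hinge} extends to concave functions with bounded values and slopes, such as $\theta\mapsto g_i(\theta c(b)+p)$ for bounded $p$.

Let $\Pi=[0,K]^L$, where $K$ is a Lipschitz constant of all $c_j$. Then \eqref{pen} holds. By \eqref{repr}, the function $\hat V$ of the fitted economy is uniformly within $O(1/h)$ of $V$. The planner picks a maximizer $b$ of $\hat V$ on $[0,1]^L$ and charges $\tau^b$ from then on. By Lemma \ref{lem:target}, the total loss is $O(h+T/h)=O(\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vot}(ii)]
Let group 1 have mass $1/4$ and VOT $\theta$, and let group 2 have mass $3/4$ and VOT 1. Put $\alpha=1/16$, $\kappa=(1-\theta)/4$ and $v=y_1-(2-\alpha)/3$. The travel times are $c^\circ+v$ and $c^\circ-2v$ for a constant $c^\circ$, and their population mean is $\bar c=c^\circ-\alpha v+3v^2$. If $\bar c_1$ is the mean travel time of group 1, welfare equals a constant plus
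\[
G=\alpha v-3v^2+\kappa(\bar c_1-c^\circ).
\]
Given $v$, it is best to put group 1 on the slower link, which is feasible. The maximum of $G$ is thus $(\alpha+\kappa)^2/12$ on $v\ge0$ and $(2\kappa-\alpha)^2/12$ on $v\le0$, for $\theta$ near $1/2$. At $\theta=1/2$ both equal $3\alpha^2/4$, and their derivatives in $\kappa$ differ. We use the two economies $\theta=1/2\pm\epsilon$, where $\epsilon=B/(8\sqrt T)$. Their optima lie on opposite sides of $v=0$, and being on the wrong side costs $\Omega(\epsilon)$.

In both economies, let drivers follow replicator dynamics with speed $\eta=(2\log2)/B$ from the uniform state, except that group 1 behaves until time $\sqrt T$ as if its VOT were $1/2$. This distorts its cumulative payoffs by at most $2\epsilon\sqrt T=B/4$. By Observation \ref{obs:reg}, both plays are $B$-regular. They coincide until time $\sqrt T$.

Let $D$ be the log-odds of link 1 in group 1 minus that in group 2. Tolls cancel from its derivative, so $\dot D=3\eta(1-\tilde\theta)v$, where $\tilde\theta$ is the VOT on which group 1 currently acts. If $Dv\le0$, then $\bar c_1\le\bar c$, and hence $G\le(1-\kappa)(\alpha v-3v^2)\le\alpha^2/12$. We also have $G\le\alpha^2/12$ if $|v|$ is below a small constant $v_0$. The instantaneous loss $\ell(t)$ is therefore at least $\alpha^2/2$ unless $Dv>0$ and $|v|\ge v_0$. Consequently, for some constants $C_1,C_2>0$,
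\[
\frac d{dt}|D|\ge C_1-C_2\,\ell(t)\quad\text{almost everywhere}.
\]

Suppose that the loss is less than $C_1\sqrt T/C_2$ in both economies. Then $D$ does not vanish on $[\sqrt T,T]$, so it has the same constant sign there in both plays. Consider the economy whose optimal $v$ has the opposite sign. At each $t\ge\sqrt T$, either $Dv\le0$ or $v$ is on the wrong side. Its loss is thus $\Omega(\epsilon T)=\Omega(\sqrt T)$.
\end{proof}

Both halves of Theorem \ref{thm:gen} use the probability density $f(x)\propto(\sin(x/4)/x)^4$. It has a finite first absolute moment. Its Fourier transform is positive on $(-1,1)$ and zero elsewhere. We write $\ell=\log T$. Balancing the degree of an extrapolation against noise is a familiar idea (Demanet and Townsend, 2019). The lower bound adapts devices from deconvolution (Fan, 1991) and from the estimation of nonsmooth functionals (Cai and Low, 2011).

\begin{proof}[Proof of Theorem \ref{thm:gen}, upper bound]
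\emph{Step 1: Two operations.} To \emph{hold} a flow $b\in Y$, starting from $P=0$, the planner charges $T^4(y-b)$. Applying \eqref{basic} with $y(z^\circ)=b$ gives $T^4\int\|y-b\|^2=O(T)$. By the Cauchy--Schwarz inequality, $\int\|y-b\|=O(1/T)$ over the hold.

To take a \emph{reading} at time $t$, she uses piecewise constant tolls on $[t-1/T,t]$. They move $P$ through the points $tp$, for $p$ in a chosen finite set, then to $t\bm1$, and finally to $0$. When $P=t\bm1$, staying home is best in hindsight for every type, so $F=0$. By \eqref{R1}, the revenue $\int\tau\cdot y$ collected between the visits to $tp$ and $t\bm1$ is $F(U(t),tp)+O(1)$. The reading therefore reveals $F(U(t)/t,p)$ up to $O(1/t)$.

\emph{Step 2: The schedule.} For a large constant $C_1$, let
\[
\epsilon=C_1(\log\ell/\ell)^{1/d},\qquad k=\lfloor\ell/(C_1\log\ell)\rfloor,\qquad\sigma=15L\epsilon/k.
\]
Cover $Y$ by $O(\epsilon^{-d})$ balls of radius $\epsilon$ centered in $Y$. In the intersection of each ball with $Y$, choose an $(\epsilon/k)$-net of $n=O(k^d)$ points, called \emph{probes}.

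Tolls are zero until $\sqrt T$. For each ball in turn, the planner holds its center until the elapsed time has been multiplied by $1/\epsilon$, ending with a reading. She then holds its probes one after another. A probe that starts at time $t$ is interrupted for readings at the times
\[
t_i=t/(1-s_i),\qquad s_i=i/(2nk),\qquad i=1,\dots,k,
\]
and ends at $t_k$. Since $(1-1/(2n))^{-n}\le2$, each ball multiplies the elapsed time by at most $2/\epsilon$. For large $C_1$, the schedule ends before $T^{3/4}$.

\emph{Step 3: Extrapolation.} Consider a probe $b$ that starts at time $t$. Let $w=U(t)/t$ and $w^s=(1-s)w+su(b)$. The number of holds and readings is polynomial in $\ell$, so Step 1 gives $U(t_i)/t_i=w^{s_i}+O(T^{-1/2})$, uniformly over types. The readings thus reveal $F(w^{s_i},p)$ up to $O(T^{-1/2})$. Moreover, all but a fraction $\epsilon$ of $[0,t]$ was devoted to the current ball. By \eqref{class}, $\|w_r-u_r(b)\|\le5\sqrt L\epsilon$ for large $T$.

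Let $\xi\in\R^L$ have density $\rho(x)=\prod_jf(x_j)$, and let $G(s)=\E F(w^s,p+\sigma\xi)$. Then $G(1)=F(u(b),p)+O(\sigma)$. Bernstein's inequality (Boas, 1954, Chapter 11) states that an integrable function $\phi$ whose Fourier transform is supported in the ball of radius $R$ about the origin satisfies $\|\partial_e\phi\|_{L^1}\le R\|e\|\,\|\phi\|_{L^1}$. It applies to $\rho$ and its derivatives with $R=\sqrt L$. For each type, we put one derivative on the $\sqrt L$-Lipschitz function $x\mapsto\max_aa\cdot x$, and the others on the smoothing density. This gives
\[
|G^{(k)}(s)|\le\sigma(5L\epsilon/\sigma)^k=\sigma(k/3)^k\le\sigma\,k!.
\]
Let $\lambda_i=\prod_{j\ne i}(1-s_j)/(s_i-s_j)$. By the Lagrange remainder formula, and for large $C_1$,
\[
\Big|G(1)-\sum_i\lambda_iG(s_i)\Big|\le\sigma,\qquad\sum_i|\lambda_i|\le k(2nk)^k\le T^{1/4}.
\]
Replace $\xi$ by a finitely supported variable $\xi'$ with $\E\|\xi-\xi'\|\le1/T$. Then each $G(s_i)$ is obtained from a reading up to $O(T^{-1/2})$. The planner hence knows $F(u(b),p)$ up to $O(\sigma+T^{-1/4})=O(\sigma)$, for any finite set of prices $p$ chosen in advance.

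\emph{Step 4: The target.} Condition \eqref{pen} holds with $\Pi=[-L,L]^L$. Using a $\sigma$-net of $\Pi$, the planner estimates $V$ at every probe up to $O(\sigma)$. As $V$ is Lipschitz, the probe $b$ with the highest estimate has $V(b)\ge SW^*-O(\sigma)$. She charges $\tau^b$ for the remaining time. By Lemma \ref{lem:target}, the loss is $O(T^{3/4}+\sigma T)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}, lower bound]
\emph{Step 1: Two distributions.} Let $f_0(x)=f(x)$, $f_1(x)=f(x)(1+\cos5x)$ and $f_*(x)=7f(7x)$. These are probability densities. The Fourier transform of $f_1-f_0$ vanishes on $(-4,4)$, and that of $f_*$ vanishes outside $(-7,7)$. Neither vanishes at 5, so $f_**f_0\ne f_**f_1$.

The \emph{tail integral} of a distribution at $x\in[0,1]$ is the integral of its quantile function over $[1-x,1]$. It is continuous in $x$ and determines the distribution. After exchanging the names of $f_0$ and $f_1$ if necessary, there are $\beta,\beta'>0$ and an open interval $I\subset(2\beta,1)$ on which the tail integral of $f_**f_1$ exceeds that of $f_**f_0$ by at least $2\beta'$.

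Let $k=32\ell$. Multiply each of the three densities by $W(x)=\exp(-x^2/(256\ell))$, restrict it to $[-k,k]$, and normalize. Call the results $\nu_0,\nu_1,\nu_*$. As $T\to\infty$, they converge to the original densities in $L^1((1+|x|)dx)$, so the tail integrals of the convolutions converge uniformly. For large $T$, the gap on $I$ is thus still at least $\beta'$.

Let $N\sim\nu_*$ be independent of $X$. We claim that, for $0\le s\le1/2$, any measurable $G$ with $|G|\le1$, and $\Xi\in\{1,N,X\}$,
\begin{equation}\label{hide}
\big|\E_{X\sim\nu_1}[\Xi\,G(N+sX)]-\E_{X\sim\nu_0}[\Xi\,G(N+sX)]\big|\le T^{-3}.
\end{equation}
Before restriction and normalization, this difference is the integral of $G$ against a signed density with Fourier transform $\hat\phi(\omega)\hat\psi(s\omega)$. Here $\phi=x^af_*W$ and $\psi=x^{a'}(f_1-f_0)W$, with $a,a'\in\{0,1\}$. Multiplication by $W$ convolves a transform with a normal density of variance $1/(128\ell)$. Both transforms are therefore bounded, and
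\[
\hat\psi(\omega)=O(T^{-4})\ \text{ for }|\omega|\le\tfrac{15}4,\qquad\hat\phi(\omega)=O\big(e^{-64\ell(|\omega|-7)^2}\big)\ \text{ for }|\omega|\ge7.
\]
Splitting the inversion integral at $|\omega|=15/2$ shows that the signed density is uniformly $O(T^{-4})$. Restriction changes $\phi$ and $\psi$ by $O(T^{-4})$ in $L^1$, because $W(k)=T^{-4}$. The normalizing constants tend to 1, and those of $\nu_0$ and $\nu_1$ differ by $O(T^{-4})$, by the bound on $\hat\psi(0)$. The final signed measure is supported in $[-2k,2k]$, so its total variation is $O(kT^{-4})$. This proves \eqref{hide}.

\emph{Step 2: The economies.} Label the links so that some route uses link 1. Then $y_1$ ranges over $[0,1]$ on $Y$. Let $n=\lceil\log_2T\rceil+3$. For some $\epsilon$ of order $n^{-1/d}$, we can choose $2\epsilon$-separated points $b^1,\dots,b^n\in Y$ whose first coordinates lie in $I$. Put
\[
\varphi_i(y)=(1-\|y-b^i\|/\epsilon)^+,\qquad\sigma=\gamma\epsilon/k,
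\]
where $\gamma>0$ is a small constant. At most one $\varphi_i$ is positive at any point.

A type is a vector $r=(N,X_1,\dots,X_n)$ with independent coordinates. In economy $0$, $N\sim\nu_*$ and every $X_j\sim\nu_0$. Economy $i$ differs only in that $X_i\sim\nu_1$. Let
\[
\zeta_r(y)=\sigma\Big(N+\sum_j\varphi_j(y)X_j\Big),
\]
and let $S(y)$ be the tail integral at $y_1$ of the distribution of $\zeta_r(y)$ in economy 0. In all economies, link payoffs are
\[
u_{rj}(y)=\gamma\big[v(y)+\bm1_{\{j=1\}}\zeta_r(y)\big],\qquad v(y)=\frac{1-S(y)}{\max\{\|y\|_1,\beta\}}.
\]

The functions $\zeta_r$ and $S$ are bounded by $2\gamma\epsilon$ and are $3\gamma$-Lipschitz. Hence \eqref{class} holds for small $\gamma$. Payoffs are also nonincreasing. Where $\|y\|_1>\beta$, the partial derivatives of $v$ and $v+\zeta_r$ are at most $-1/(2L^2)+O(\gamma)<0$. Where $\|y\|_1<\beta<1/2$, all $\varphi_j$ vanish, and $S$ is nondecreasing in $y_1$ because $N$ is symmetric.

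Given a flow $y$, welfare is maximized by assigning the types with the highest $\zeta_r(y)$ to the routes through link 1. In economy 0, therefore, $SW\le\gamma[v(y)\|y\|_1+S(y)]\le\gamma$. In economy $i$, the flow $b^i$ shows that
\begin{equation}\label{gain}
SW^*\ge\gamma(1+\beta'\sigma).
\end{equation}

\emph{Step 3: A flow that never dominates the past.} Fix a scheme, and run it in economy 0 against replicator dynamics with speed $(2\log|\cP|)/B$ from the uniform state. This play is $(B/2)$-regular. Let $(y(t),\tau(t))$ be its path, and let $s_j(t)=t^{-1}\int_0^t\varphi_j(y)$.

Suppose that $M$ distinct indices have $s_j>1/2$ at respective times $1\le t_1\le\dots\le t_M\le T$. Since $\sum_j\varphi_j\le1$, we have $(t_1+\dots+t_j)/2<t_j$ for each $j$. Thus $t_M\ge2^{M-2}$, and $M<n$. Hence some index $i$ satisfies $s_i(t)\le1/2$ throughout $[1,T]$.

\emph{Step 4: The same counts in economy $i$.} Along the path $(y,\tau)$, the cumulative payoffs of a type depend on that type only through
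\[
Z=\int_0^t\zeta_r(y)=\sigma t\Big(N+\sum_js_j(t)X_j\Big).
\]
Its route distribution in economy 0 is thus a function $\pi_t(Z)$. For $t\ge1$, let the drivers of economy $i$ use the same function. Conditioning on $(X_j)_{j\ne i}$ and applying \eqref{hide}, we see that each route's mass differs by at most $T^{-3}$ between the two economies. We restore equality by moving a mass $O(T^{-3})$ from overused to underused routes, proportionally across types. For $t<1$, we let every type use the aggregate route distribution of economy 0. This defines a play of economy $i$ whose flows are exactly $y(t)$, so the scheme charges exactly $\tau(t)$.

Now compare the three quantities $F_t$, $\langle z,U-P\rangle$ and $SW(z)$ between the two plays. Each is the sum of a term determined by $(y,\tau)$ and a remainder.
\begin{itemize}
\item For $F_t$, the remainder is the expectation of a common function of $Z$, bounded in absolute value by $|Z|\le t$.
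\item For $\langle z,U-P\rangle$, it is $\gamma$ times the expectation of $Z$ times the probability of using link 1.
\item For $SW(z)$, it is the same expression with $\zeta_r(y(t))$ in place of $Z$.
\end{itemize}
For $t\ge1$, \eqref{hide} and the size of the correction show that the remainders differ by $O(T^{-2})$. For $t<1$, they are all $O(\epsilon)$. These bounds do not depend on the size of the tolls.

The left sides of \eqref{R1} and \eqref{R2} therefore differ by $o(1)$ between the plays, so the new play is $B$-regular for large $T$. Its cumulative welfare is at most $\gamma T+o(1)$. By \eqref{gain}, its loss is at least $\gamma\beta'\sigma T-o(1)$, and $\sigma$ is of order $\ell^{-1-1/d}$.
\end{proof}

\section*{References}
{\small\singlespacing
\begin{description}
\item Boas, R. P. (1954) \emph{Entire Functions}, Academic Press.
\item Braverman, M., J. Mao, J. Schneider, and S. M. Weinberg (2018) ``Selling to a no-regret buyer,'' \emph{ACM Conference on Economics and Computation}; arXiv:1711.09176.
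\item Cai, T. T. and M. G. Low (2011) ``Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional,'' \emph{Annals of Statistics}, 39.
\item Demanet, L. and A. Townsend (2019) ``Stable extrapolation of analytic functions,'' \emph{Foundations of Computational Mathematics}, 19.
\item Engelson, L. and P. O. Lindberg (2006) ``Congestion pricing of road networks with users having different time values,'' in \emph{Mathematical and Computational Models for Congestion Charging}, Springer.
\item Fan, J. (1991) ``On the optimal rates of convergence for nonparametric deconvolution problems,'' \emph{Annals of Statistics}, 19.
\item Fujishima, S. (2025) ``From aggregate observations to social optimum: An adaptive pricing scheme in heterogeneous congestion games,'' arXiv:2512.17157.
\item Gofer, E. and Y. Mansour (2016) ``Lower bounds on individual sequence regret,'' \emph{Machine Learning}, 103.
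\item Guo, R.-Y., H. Yang, and H.-J. Huang (2023) ``The day-to-day departure time choice of heterogeneous commuters under an anonymous toll charge for system optimum,'' \emph{Transportation Science}, 57.
\item Jalota, D., K. Gopalakrishnan, N. Azizan, R. Johari, and M. Pavone (2022) ``Online learning for traffic routing under unknown preferences,'' arXiv:2203.17150.
\item Kwon, J. and P. Mertikopoulos (2017) ``A continuous-time approach to online optimization,'' \emph{Journal of Dynamics and Games}, 4.
\item Lahkar, R. and S. Mukherjee (2021) ``Evolutionary implementation in aggregative games,'' \emph{Mathematical Social Sciences}, 109.
\item Maheshwari, C., K. Kulkarni, M. Wu, and S. Sastry (2024) ``Adaptive incentive design with learning agents,'' arXiv:2405.16716.
\item Morimoto, T., T. Kanazawa, and T. Ushio (2016) ``Subsidy-based control of heterogeneous multiagent systems modeled by replicator dynamics,'' \emph{IEEE Transactions on Automatic Control}, 61.
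\item Roth, A., J. Ullman, and Z. S. Wu (2016) ``Watch and learn: Optimizing from revealed preferences feedback,'' \emph{ACM Symposium on Theory of Computing}; arXiv:1504.01033.
\item Rustichini, A. (1999) ``Optimal properties of stimulus--response learning models,'' \emph{Games and Economic Behavior}, 29.
\item Sandholm, W. H. (2002) ``Evolutionary implementation and congestion pricing,'' \emph{Review of Economic Studies}, 69.
\item Sandholm, W. H. (2005) ``Negative externalities and evolutionary implementation,'' \emph{Review of Economic Studies}, 72.
\item Spence, A. M. (1975) ``Monopoly, quality, and regulation,'' \emph{Bell Journal of Economics}, 6.
\item Su, P.-Y., N. Mehr, and S. Sastry (2026) ``Congestion games with heterogeneous valuations: An optimal transport approach,'' arXiv:2607.03625.
\item Tan, Z., H. Yang, and R.-Y. Guo (2015) ``Dynamic congestion pricing with day-to-day flow evolution and user heterogeneity,'' \emph{Transportation Research Part C}, 61.
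\item Yang, H. and H.-J. Huang (2004) ``The multi-class, multi-criteria traffic network equilibrium and systems optimum problem,'' \emph{Transportation Research Part B}, 38.
\item Ye, H., H. Yang, and Z. Tan (2015) ``Learning marginal-cost pricing via a trial-and-error procedure with day-to-day flow dynamics,'' \emph{Transportation Research Part B}, 81.
\item Zhang, B. H., T. Lin, Y. Chen, and T. Sandholm (2025) ``Learning a game by paying the agents,'' arXiv:2503.01976.
\end{description}}

\end{document}
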